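# Learning Deterministic Input Grammars from Replacement Queries Is Cryptographically Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box grammar miners such as ARVADA replace parts of example inputs and ask a parser whether the results are valid. We prove that such queries do not suffice to learn deterministic context-free languages, assuming pseudorandom functions computable by polynomial-size formulas. On some input distribution, no polynomial-time learner using them predicts validity noticeably better than chance, whatever it outputs. The result covers all nonadaptive membership queries, and more generally all learners that choose their queries from a pool of $2^{s^\gamma}$ strings determined by the examples and their own coins. Here $s$ is the size of the target automaton and $\gamma>0$ is a constant. Regular languages are learnable under the same restriction. Unrestricted adaptive queries are not covered.

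## I. Introduction

A grammar miner receives example inputs and an oracle that says whether a string is valid. ARVADA [1] builds trees over the examples. It tests each proposed generalization by substituting one piece of text for another and calling the oracle. GLADE [2] tests repetitions and substitutions in a similar way.

Angluin and Kharitonov [3] showed that arbitrary context-free grammars are cryptographically hard to learn, even with membership queries. The authors of ARVADA answer that practical grammars may be less adversarial. There is a good reason to think so. The known hard grammars are highly ambiguous: they defeat a query by *guessing* where it is inconsistent. A deterministic parser cannot guess. It also cannot notice when one constituent is replaced by another of the same type, and this is exactly what replacement queries look for.

We show that determinism is not enough. We construct a deterministic pushdown automaton (DPDA) that computes a secret bit and then lets that bit decide which consistency checks to perform. The automaton overlooks many alterations of its input. Nevertheless, its answer on a lightly altered input does not depend on the secret bit.

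Our contributions are as follows:

- We reduce learning Boolean formulas with *unrestricted* membership queries to learning DPDAs with queries of *limited reach*. This means that each query depends on a limited number of bits derived from earlier answers. The reduction is unconditional.
- Assuming pseudorandom functions with polynomial-size formulas, we deduce that DPDAs cannot be weakly predicted with nonadaptive queries or with replacement queries. No restriction is placed on the form of the hypothesis.
- We show for comparison that these queries do learn finite automata, so the obstacle comes from the stack.

## II. Motivating Example

Consider an input $y_1y_2y_3y_4$ in which each block should be the reverse of the one before. Call the requirement on $y_j,y_{j+1}$ *link $j$*. A stack can check links 1 and 3, or it can check link 2. It cannot check all three, since it cannot record a block while popping the previous one.

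### A. Walkthrough

*1) Switching.* Give the machine a *mode* bit. Mode 0 checks the odd links, and mode 1 checks the even link. When the machine sees a mismatch, it flips its mode and continues. Its output is its final mode. Ideally it behaves as follows.

| Broken links | Output from mode 0 | Output from mode 1 |
|---|---|---|
| none | 0 | 1 |
| 1 | 1 | 1 |
| 2 | 0 | 0 |
| 1 and 2 | 0 | 0 |

The execution that sees the first error joins the execution that misses it. Hence the initial mode is visible only on a consistent input.

*2) Spares.* The last row needs more work. Let $y_1=011$ and $y_2=111$. Mode 0 sees the error at the third bit of $y_2$, when it has already discarded the first two. It needs them to check link 2. We therefore keep spare copies of the data lower in the stack.

*3) Stale spares.* After the input changes from one example to another, the spares may be out of date. They can then cause a new switch in every block, until none are left. We prevent this by continually replacing the copy being checked, which cuts every such chain of switches short.

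*4) Buried input.* The secret bit is computed from a prefix of the input. That prefix must be checked too, but it lies under the spares. So the two modes take turns discarding their spares, inspecting one bit of the prefix, and collecting new spares.

*5) Heavy alterations.* Spares handle only a limited number of alterations. A secret parity filter catches queries with more.

## III. Technique

*Learners.* A learner receives a size bound $s$ and polynomially many labeled examples from an unknown distribution. It asks membership queries. It must then predict the label of a fresh example without the oracle. Its *advantage* is its probability of success minus $1/2$. A miner that outputs a grammar is a learner, since it can predict by parsing.

*Reach.* A learner has **reach $k$** if some set of at most $2^k$ strings, determined by $s$, the examples and its coins, contains every query it can make. It may choose within this set adaptively. A nonadaptive learner making $q$ queries has reach $\lceil\log_2 q\rceil$.

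Formulas use AND, OR and NOT. Fix a number $n$ of variables, a bound $\sigma$ on the number of leaves, and $k\ge1$. Set

$$M=n\sigma,\qquad \kappa=8nk,\qquad B=24\kappa^2,$$
$$K=10n^2B+1,\qquad \Lambda=(2nK+3)(K+1)n,\qquad K'=(\Lambda+1)B.$$

### A. Encoding Inputs

Inputs are binary strings $uz$ of one fixed length. Every position has a *name* in $\{1,\dots,n\}$. For $x\in\{0,1\}^n$, the string $\mathrm{enc}(x)$ has the bit $x_p$ at each position named $p$.

The prefix is $u=u_Mu_{M-1}\cdots u_1$. The position of $u_i$ has name $p_i=1+((i-1)\bmod n)$. The names in $z$ come from the following fixed schedule.

*Passes.* The schedule maintains a *tape*, which is a list of named *slots* and is initially empty. A **pass** visits all slots from one end of the tape to the other. It may then attach one new slot at the far end and visit that too. Each visit is one position of $z$ and has the name of its slot. Passes alternate in direction.

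A pass may **bank** an initial segment of the slots it visits. These slots leave the tape when the pass ends.

There are $M$ stages. In stage $i$, a *copy* is a run of slots containing each name $1,\dots,\min(i,n)$ exactly once.

*Rounds.* A **round** with direction $d$ and count $c$ begins with one copy on the tape.

1. It attaches $c$ further copies, one slot per pass in direction $d$.
2. In a last pass in direction $d$, it banks the first $c$ copies.

An idle pass is inserted whenever one is needed to keep the directions alternating. The round ends with only the newest copy on the tape.

A round is *small* if $c=1$ and *large* if $c=K$. A *refill* consists of $K'$ pairs of small rounds, each pair having one round in each direction.

*Stages.* **Stage $i$** starts with an opening pass, which we count as part of its first round. If $i\le n$, this pass attaches a slot with the new name $i$. Otherwise it is idle. In both cases it visits exactly one slot named $p_i$, and we write $c_i$ for the input bit at that visit. The stage then repeats the following *cycle* $B+1$ times:

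> refill; large round to the right; refill; large round to the left.

Three facts follow from the schedule.

- **(S1)** A round has at most $2cn+3$ passes of at most $(c+1)n$ positions each. So a small round has at most $10n^2$ positions, and any round has at most $\Lambda$.
- **(S2)** A slot present in one round has left the tape by the end of the next.
- **(S3)** Successive positions of $z$ with the same name are less than $4n$ apart. Indeed, successive visits to complete copies are separated by at most two visits to an incomplete copy.

### B. The Machine

We first describe a machine $E$ that does not depend on the formula. It pushes $u$, labeling each cell with its index, so that $u_1$ is on top. It is then given an initial mode and reads $z$.

Above $u$, the stack holds *spare cells*, each containing a name and a bit. Above these it holds *work cells*, each containing a bit. The finite control holds the input position, the mode, the current $c_i$, an error flag and a constant number of other bits.

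In pass $j$, the machine is the **checker** if its mode equals $j\bmod 2$. Otherwise it is the **recorder**.

- **Record.** The recorder pushes each bit it reads. It uses a spare cell if the slot is being banked, and a work cell otherwise.
- **Check.** At each slot other than a newly attached one, the checker obtains an expected bit and compares it with the input. If there is a work cell, it pops that cell and uses its bit. Otherwise it looks up the slot's name.
- **Look up.** In a stage $i\le n$, a lookup of name $i$ returns $c_i$. Any other lookup pops spare cells until it has popped one with the required name, and returns that bit. If the spares run out first, the machine *starves* and rejects.
- **Switch.** On a mismatch, the checker pops all work cells and flips its mode. It handles the current bit and the rest of the pass as the recorder.
- **Flush.** At the start of the last pass of a large round in stage $i$, the recorder pops all spare cells and all remaining cells $u_j$ with $j<i$. It raises the flag if $u_i\ne c_i$.
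- **Test.** Suppose a newly attached slot has a name already on the tape. In either role, the machine compares its bit with the previous bit of that name in the same pass, which it keeps in the control. It raises the flag if they differ.

The machine accepts if the flag is down and its final mode is 1.

There is at most one switch per pass. A checker that finishes a pass without switching has no work cells left. Since banked slots come first in a pass, spare cells are never pushed above work cells.

If the machine records a whole pass, it has a work cell for every slot it checks in the next pass. If it switches at a slot $a$, the next pass requires lookups for the unbanked slots that preceded $a$, and for no others. It meets those slots in order of increasing distance from $a$.

Call $z$ **$\kappa$-consistent** if it can be cut into at most $\kappa$ intervals, called *pieces*, such that equally named positions within a piece have equal bits.

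**ERASURE THEOREM.** *On $\mathrm{enc}(x)$, the machine $E$ accepts exactly when its initial mode is 1. If $z$ is $\kappa$-consistent and $uz$ is not of the form $\mathrm{enc}(x)$, its answer is the same for both initial modes.*

**Proof Outline.** Only $B$ rounds can contain a switch or a lookup. Hence the machine never starves, and it inspects every bit of $u$. After the first switch, the two executions differ only in how many correct cells they keep, which neither can observe. The Appendix gives the full proof.

### C. Filtering Inputs

For a position $q$ of $z$, let $\pi(q)$ be the previous position of $z$ with the same name, if there is one. Call $q$ a *defect* if $z_q\ne z_{\pi(q)}$.

Cut $z$ into windows of $4n$ positions, the last possibly shorter. A *key* $\rho$ assigns a bit to each position. The string **passes the filter** if every window $W$ satisfies

$$\sum_{q\in W:\ \pi(q)\text{ exists}}\rho_q\,(z_q+z_{\pi(q)})\equiv0\pmod 2.$$

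By (S3), this sum involves only $W$ and the preceding window. Two parity bits in the finite control therefore suffice to evaluate the filter.

### D. The Target Language

Let $\varphi$ be a formula with at most $\sigma$ leaves. Evaluate it from left to right with short-circuiting, reading the variable at the $j$th leaf from the $j$th block of $n$ bits of $u$. Besides the position, this needs only the index of the next leaf or the final value. Call the result $R_\varphi(u)$. On the prefix of $\mathrm{enc}(x)$ it equals $\varphi(x)$.

The DPDA $P_{\varphi,\rho}$ computes $R_\varphi(u)$ while pushing $u$, and runs $E$ with this initial mode. It accepts if the input has the right length, $z$ passes the filter, and $E$ accepts. Its size and its input length are polynomial in $n,\sigma,k$.

**SIMULATION THEOREM.** *The automaton $P_{\varphi,\rho}$ accepts $\mathrm{enc}(x)$ exactly when $\varphi(x)=1$. A polynomial-time simulator, given $\rho$ and at most one membership query to $\varphi$, can answer a membership query to $P_{\varphi,\rho}$. For each fixed query and formula, it errs with probability at most $2^{-2k}$ over a uniform key.*

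**Proof.** An encoding has no defects, so it passes the filter. The first claim now follows from the Erasure Theorem.

The simulator rejects a string that has the wrong length or fails the filter. On $\mathrm{enc}(x)$ it asks for $\varphi(x)$. On any other string it runs $E$ with initial mode 0.

Suppose fewer than $2k$ windows contain defects. Then there are fewer than $8nk=\kappa$ defects. Cutting just before each defect shows that $z$ is $\kappa$-consistent, so the simulator is right by the Erasure Theorem.

Otherwise the simulator can err only if $z$ passes the filter. The sum for a window containing a defect is a uniform bit, and different windows use disjoint key bits. So $z$ passes with probability at most $2^{-2k}$. ∎

## IV. Evaluation

The evaluation is mathematical. We ask three questions.

- **RQ1.** Can queries of limited reach learn deterministic languages?
- **RQ2.** Can ARVADA's replacement queries do so?
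- **RQ3.** Would these queries fail even without a stack?

We use the following assumption.

> **(PRF)** There is a family of pseudorandom functions $\{0,1\}^n\to\{0,1\}$ whose members have formulas of size polynomial in $n$.

Naor and Reingold [4] construct such a family from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers. Their functions lie in $\mathrm{TC}^0$ and so have polynomial-size formulas.

### A. Queries of Limited Reach

**HARDNESS THEOREM.** *Assume (PRF). There is a constant $\gamma>0$ such that no polynomial-time learner of reach $s^\gamma$ achieves inverse-polynomial advantage on all binary DPDAs of size at most $s$ and all distributions on strings of length at most $s$. In particular, no polynomial-time nonadaptive learner does.*

**Proof.** Let $\sigma=\sigma(n)\ge n$ be a polynomial bound on the formula size of the pseudorandom family, and put $k=\sigma$. For an absolute constant $C$, the number $s=\sigma^C$ bounds the size and input length of $P_{\varphi,\rho}$. Put $\gamma=1/C$, so that $s^\gamma=k$.

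Suppose the learner exists, and suppose we have oracle access to a random member $\varphi$ of the family. Choose a uniform key $\rho$. Give the learner examples $(\mathrm{enc}(x),\varphi(x))$ for uniform $x$, and answer its queries with the simulator.

The examples and the learner's coins are independent of $\rho$. Hence so is its pool of $2^k$ possible queries. By a union bound, the simulator is right on the entire pool except with probability $2^{-k}$. The learner therefore keeps its advantage up to this negligible loss.

Finally, give it $\mathrm{enc}(x)$ for a fresh uniform $x$, and compare its prediction with $\varphi(x)$. If the oracle were a truly random function, the advantage would be negligible, since $x$ has almost certainly not been queried. This test contradicts (PRF). ∎

### B. Replacement Queries

Let a learner fix a polynomial-size list of *fragments* before its first query. The list may contain all substrings of the examples, all letters, and randomly generated strings.

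A **replacement query of width $w$** starts from one example, deletes any of its letters, and inserts into the gaps any number of copies of at most $w$ fragments. All these choices may be adaptive.

ARVADA fills holes in one example with a single replacer string [1, Sec. III-D]. A level-0 replacer is a substring of an example, so the width is 1. A level-1 replacer for a bubble joins one substring for each child. Its width is at most the bubble length, which is at most 20 in the reported experiments. The random strings used to expand tokens can be drawn in advance and listed as fragments.

**REPLACEMENT THEOREM.** *Assume (PRF). There is a constant $\delta>0$ such that the conclusion of the Hardness Theorem holds for polynomial-time learners using replacement queries of width at most $s^\delta$. Here the alphabet may grow with $s$ and counts toward the size of the DPDA.*

**Proof.** Let $N$ be the length of an encoding. Write the bit $b$ at position $q$ as the letter $(q,b)$, and reject every string whose tags are not $1,\dots,N$ in order. Increase $C$ to cover the resulting automaton. Queries with wrong tags can be answered without an oracle.

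In a correctly tagged query, each nonempty inserted fragment occurs once, at the place fixed by its tags. Every other position comes from the starting example. The query is thus determined by that example and the set of inserted fragments.

With $m$ examples and $f$ fragments, there are at most $m(f+1)^w$ such queries. Removing tags gives a learner of reach $O(w\log s)$ for the binary targets. For $\delta=\gamma/2$ and large $s$, this is at most $s^\gamma$, and the preceding proof applies. ∎

Thus no change to bubble ordering, backtracking or the form of the output lets ARVADA learn all deterministic languages in this model while it keeps these queries.

### C. Comparison with Regular Languages

The next fact is elementary and is included for contrast.

**REGULAR LEMMA.** *Nonadaptive replacement queries of width 2 suffice to learn $s$-state DFAs in polynomial time, under any distribution on strings of length $N$. With $2m$ examples, the expected error is at most $N(s+s^2)/(m+1)$.*

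**Proof.** Split the examples into two lists $X,Y$ of size $m$, and let $\mathcal O$ be the oracle. Build a layered nondeterministic automaton whose states are the prefixes of strings in $X$. For $|p'|=|p|+1$, include the transition $p\xrightarrow{a}p'$ if $\mathcal O(pae)=\mathcal O(p'e)$ for every suffix $e$ of length $N-|p'|$ from $Y$. Start at the empty prefix, and accept at the valid strings of $X$.

For a fresh string $v$, consider two bad events.

1. Some prefix of $v$ reaches a DFA state reached by no equally long prefix from $X$.
2. Some two DFA states disagree on a proper suffix of $v$ but agree on all equally long suffixes from $Y$.

By exchangeability, their probabilities are at most $Ns/(m+1)$ and $Ns^2/(m+1)$.

If the first event does not occur, there is a path labeled $v$. If the second does not occur, $\mathcal O(p\,v_{|p|+1}\cdots v_N)$ is constant over the states $p$ of every such path. So every such path ends with the correct answer. ∎

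## V. Discussion and Threats to Validity

We do not settle whether DPDAs are learnable with unrestricted adaptive queries. Rejection by the filter is observable, so a learner can test alterations one at a time and later combine many that passed. Our proof gives no protection against this. It shows that a general learner must build individual queries from polynomially many bits of earlier feedback.

The hard languages are finite and their distributions are artificial. The theorems do not contradict good results on particular benchmarks. They also concern random examples, and do not give the learner a hand-picked sample covering every grammar rule.

The exponents $\gamma$ and $\delta$ are small, and we have not optimized them. The Replacement Theorem uses a growing alphabet because two one-letter fragments can spell any binary string. Over a binary alphabet, the Hardness Theorem still covers queries that concatenate at most $s^\delta$ fragments.

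## VI. Related Work

Pitt and Warmuth [5] let a finite automaton evaluate a formula by repeating its input. Section III-D uses their idea. Kearns and Valiant [6] deduced that DFAs are hard to learn from examples alone. Angluin and Kharitonov [3] proved hardness with unrestricted membership queries for several classes, including nondeterministic automata and general context-free grammars. Attias et al. [7] treat regular expressions. These results do not give hardness for DPDAs with queries.

The closest restriction on queries is Hamming locality, introduced by Awasthi, Feldman and Kanade [8]. Bary-Weisberg, Daniely and Shalev-Shwartz [9] showed that local queries do not help even for finite automata. Splicing escapes that obstacle, as the Regular Lemma shows. Fischlin [10] gives cryptographic limits on parallelizing queries for specially constructed concept classes.

Polynomial-time learners are known for DFAs [11], simple deterministic grammars [12], [13], congruential grammars [14], and deterministic one-counter automata [15]. In addition to membership queries, they use counterexamples or a representative sample. Practical successors of ARVADA include [16] and [17].

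Checking alternate links of a sequence of reversed blocks goes back to the representation of computations by two context-free languages [18]. The filter is a standard random linear fingerprint, in the style of Freivalds [19]. Our additions are the erasure of a bit by switching between the two checks, and the management of spares that makes switching possible on one stack.

## VII. Conclusion

Assuming pseudorandom functions with small formulas, neither replacement queries nor nonadaptive queries can weakly learn deterministic context-free languages. A general guarantee for a black-box miner therefore needs further assumptions on the grammar or the examples, or queries that combine much more feedback.

## Appendix: Proof of Erasure

### A. Definitions

Fix an input $uz$ and a division of $z$ into at most $\kappa$ consistent pieces. An *execution* is a run of $E$ from one of its two initial modes. If it starves, we consider it up to and including the failed lookup.

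A switch is **direct** if the expected bit came from a work cell, and **indirect** if it came from a lookup. Lookups occur only in a pass immediately after a switch.

A **chain** is a direct switch together with the maximal sequence of indirect switches in the immediately following passes. Every switch belongs to a chain.

A round is **disturbed** if it contains a switch or a lookup. It is **saturated** if every one of its passes contains an indirect switch.

### B. Proofs

**DISTURBANCE LEMMA.** *An execution has at most $B$ disturbed rounds.*

**Proof.** A direct switch finds different bits at the same slot in two consecutive passes. Those two passes therefore contain a boundary between pieces. Each boundary lies in at most two such pairs of passes, so there are at most $2\kappa$ chains. We show that each chain disturbs at most $12\kappa$ rounds.

*The source of the spares moves in one direction.* The machine begins every pass of a chain as the checker, so it does not flush. If it pushes a spare in one of these passes, it has switched at a banked slot. The next pass then needs no lookup, and the chain ends.

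Consequently the spare cells that answer lookups during a chain were written at successively earlier positions. The piece they came from changes at most $\kappa-1$ times. The piece containing the current input position also changes at most $\kappa-1$ times.

*A chain stops if nothing changes.* Suppose a chain contains three consecutive saturated rounds of one stage, during which neither piece changes. Throughout these rounds, the input bit is a fixed function of the name. So is the result of a lookup, including a lookup answered by $c_i$. Call a slot *stale* if these two functions disagree on its name.

Let the first switch in these rounds occur at slot $a$, and the next at slot $b$. Both slots are stale. No slot between them is stale, because the second pass looked up those slots and passed them.

In the third pass, lookups start next to $b$ and move toward $a$. If $a$ is still on the tape, the switch occurs at $a$. If $a$ was banked in the second pass, then so was every slot before it in that pass. No stale slot would then remain to be looked up, contrary to saturation.

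Repeating this argument shows that all switches in the three rounds alternate between $a$ and $b$. But by (S2), both slots have left the tape before the third round. This is a contradiction.

*Counting.* The saturated rounds of a chain are consecutive. Any six of them include three consecutive rounds of one stage, and hence a change of one of the two pieces. There are at most $2\kappa-2$ changes, so there are at most $6(2\kappa-2)+5$ saturated rounds.

The chain disturbs at most two other rounds: the one containing its direct switch, and the one containing the pass after its last switch. The total over all chains is at most $2\kappa\cdot12\kappa=B$. ∎

**SUPPLY LEMMA.** *An execution never starves, and it flushes at least once in every stage.*

**Proof.** A completed stage has $B+1$ cycles, so one cycle has no disturbed round. The mode is constant in that cycle. Its two large rounds end with passes in opposite directions, and the machine is the recorder in one of them. Thus it flushes in every completed stage.

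For the same reason, it banks a complete copy in every undisturbed pair of small rounds. A completed refill therefore supplies at least $K'-B=\Lambda B$ complete copies.

Suppose the machine starves at time $T$ in stage $i$. In stage 1 every lookup returns $c_1$, so $i\ge2$. Let $T_0$ be the time of the last flush before $T$. It lies in stage $i-1$ or stage $i$. The machine records the whole pass starting at $T_0$, and so banks $K$ complete copies.

Every complete copy banked since $T_0$ contains all names up to $\min(i-1,n)$. Between $T_0$ and $T$, only these names are sought among the spares. Hence a lookup succeeds as long as one of these copies is intact. It damages at most one intact copy, because it stops within the topmost one if it gets that far.

If no large round begins between $T_0$ and $T$, then (S1) and the Disturbance Lemma allow at most $10n^2B<K$ lookups in this period. They all succeed.

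Otherwise a whole refill was completed between $T_0$ and $T$. At least $K+\Lambda B$ copies have then been banked, and there have been at most $\Lambda B$ lookups. An intact copy remains at time $T$. In both cases starvation is impossible. ∎

**Proof of the Erasure Theorem.** On $\mathrm{enc}(x)$, every comparison succeeds. There are no switches or lookups, and the flag stays down. This proves the first assertion.

For the second, compare the two executions on $uz$. Neither starves. They make the same tests on newly attached slots, and by the Supply Lemma each compares every $u_i$ with $c_i$. Hence they end with the same flag. If it is raised, both reject. Assume it is not.

Put $x=(c_1,\dots,c_n)$. Call a bit with name $p$ *correct* if it equals $x_p$.

Until one execution switches, their modes are opposite. In each pass, one of them checks every old slot against its bit in the previous pass. Each new slot either defines a coordinate of $x$ or passes the common test. By induction, every bit of $z$ read before the first switch is correct.

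If neither execution ever switches, all of $z$ is correct, and $u_i=c_i=x_{p_i}$ for all $i$. Then $uz=\mathrm{enc}(x)$, which is excluded.

So one execution, $A$, switches first. Call the other $A'$. We claim that from the moment this bit has been processed, the following properties hold. Stack contents are written from bottom to top.

- **P1.** The two executions have the same mode.
- **P2.** Their spare cells are $HS$ and $H'S$, where $S$ is common and all cells of $H,H'$ are correct.
- **P3.** Their work cells are $W$ and $VW$, respectively, where all cells of $V$ are correct. If $V$ is nonempty, then $S$ is empty.

At the first switch, $A$ takes the mode of $A'$. All older cells are correct, and both executions push the current bit. If its slot is banked, neither has work cells and that bit forms $S$. Otherwise it forms $W$, and $S$ is empty. So the properties hold initially.

*Recording.* Both executions push the same cell. A spare is pushed only when there are no work cells, so P3 is preserved.

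*Checking.* There are three cases.

1. If $W$ is nonempty, both pop the same bit.
2. If $W$ is empty and $V$ is not, then $A'$ pops a correct bit and $A$ makes a lookup. Since $S$ is empty, the answer comes from $H$ or is a coordinate $c_i$ of $x$. It is also correct.
3. If both are empty, both make a lookup. They both return $c_i$, or both stop at the same cell of $S$, or both exhaust $S$ and find a correct cell below it.

In every case they expect the same bit. They therefore switch together or not at all, and the properties are preserved.

*Switching and flushing.* A common switch removes all work cells from both executions. A common flush removes all spare cells from both. Each preserves the properties.

Thus the executions finish in the same mode and give the same answer. ∎

### C. Commentary

The machine never decides whether its input is an encoding. The execution that misses an alteration proceeds exactly as it would have done without noticing. The proof needs only that the other execution can join it, so that the oracle's answer no longer reveals which of them was running.
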